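# Resolving rapid radiations from clade frequencies with an optimal number of genes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the multispecies coalescent, the probabilities of clades on gene trees determine the species tree topology. In practice, however, species trees are usually inferred from the triples or quartets that gene trees display. With $n$ taxa and shortest internal edge $f$, these methods need order $f^{-2}\log n$ genes in the worst case, while order $f^{-1}\log n$ suffice if coalescence times are known. This leaves open how much can be learned from topologies in a rapid radiation, where many edges are short together.

We show that when all speciations lie within $h\le1$ coalescent units of the root, a polynomial-time method using only clade frequencies recovers the species tree from order $(h+1/n)f^{-2}\log n$ genes. A matching lower bound holds for every method based on gene tree topologies. When $h+1/n$ is small, split frequencies of unrooted gene trees recover the rooted species tree at the same rate. On large balanced radiations $O(f^{-1}\log^2 n)$ topologies therefore suffice, which is within logarithmic factors of what exact coalescence times allow, while ASTRAL needs order $f^{-2}$.

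## 1. Introduction

Among the hardest species trees to infer are those of rapid radiations, in which many speciations follow one another within a short time. Few gene lineages coalesce between successive speciations, so gene trees disagree with the species tree and with each other. Since a genome supplies a limited number of unlinked loci, it matters how much information a method extracts from each one.

Clade frequencies are among the simplest summaries of a sample of gene trees. Greedy consensus, the standard way of using them, is inconsistent under the multispecies coalescent [6]. Allman, Degnan and Rhodes [1] nevertheless showed that clade probabilities identify the species tree topology for generic edge lengths, by constructing linear invariants for each species clade. They asked whether these invariants could lead to a good inference method, and pointed to an apparent obstacle: the invariants involve clades that may be very rare. They later showed that the STAR method [10] is consistent and depends only on clade frequencies [2], and extended the invariants to splits [3]. Roch [14] showed that the closely related internode distances can have large variance.

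Data requirements are better understood for other summaries. Let $f$ be the length of the shortest internal edge of a species tree on $n$ taxa. With exact coalescence times, $O(f^{-1}\log n)$ genes suffice [12], and order $f^{-1}$ are necessary [5]. Shekhar, Roch and Mirarab [15] proved that the quartet method ASTRAL [11] needs order $f^{-2}\log n$ genes in the worst case, and noted that $f^{-2}$ was the best requirement known for any method using only topologies. The trees in their lower bound, however, have short edges isolated by long ones, which is not the situation in a radiation.

Here we determine the data requirement for radiations. Suppose every speciation lies within $h\le 1$ coalescent units of the root. Pendant edges may have any length, so the radiation may be ancient. We show in Section 5 that order

$$\Big(h+\frac1n\Big)\frac{\log n}{f^2}\tag{1}$$

genes suffice for a polynomial-time method that tests invariants from [1]. The method needs no knowledge of $f$ or $h$. When $h+1/n$ is small, a variant attains the same rate from unrooted gene trees, and still finds the root. In Section 6 we show that no method using gene tree topologies, including maximum likelihood, improves on (1) in the worst case.

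The saving over $f^{-2}\log n$ can be a factor of order $n$, or of nearly $1/f$. It comes from the rare clades that seemed to be an obstacle. When many lineages share a population, two of them can form a small clade only by coalescing early, so the other taxa act as a clock. Restricting a gene tree to a few taxa discards this clock. In Section 7 we show that methods based on such restrictions do not share the saving. Thus the failure of clade probabilities to marginalize, a technical difficulty in [1], goes together with their statistical advantage.

The idea of concentrating on early coalescences is not new. Mossel and Roch [13] use a low quantile of sequence distances. In population genetics, $f$-statistics have been sharpened by restricting to recent branches of dated genealogies [16] or to rare alleles [8]. Our contribution is to show how much of this gain is available from topologies alone, and that clade frequencies capture it up to a constant factor.

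## 2. Definitions

Let $\mathcal X$ be a set of $n\ge12$ taxa. A *species tree* $\sigma=(\psi,\lambda)$ consists of a rooted binary topology $\psi$ on $\mathcal X$ and positive internal edge lengths $\lambda$ in coalescent units. One gene is sampled per taxon, and is denoted by the same letter as the taxon. Gene trees are topological, and are rooted unless stated otherwise. A sample consists of $m$ independent gene trees from the multispecies coalescent on $\sigma$, observed without error.

**Definition.** The *height* of $\sigma$ is the largest distance from the root to an internal node. For $0<f\le h\le1$, let $\mathcal R(n,f,h)$ be the set of species trees on $\mathcal X$ with height at most $h$ and all internal edge lengths at least $f$. Set
$$\eta=h+1/n .$$

Time increases toward the past. The root is at time $0$, and an internal node $v$ at distance $d$ below it is at time $t_v=-d$. Pendant edge lengths do not affect the model, so all lineages may be started at time $-h$. We identify a lineage with its set of descendant taxa. Each pair of lineages in a common population coalesces at rate 1.

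For $Y\subseteq\mathcal X$, let $\mathcal G_Y$ be this process restricted to $Y$, including its coalescence times. It is again a multispecies coalescent. Lineages meeting $Y$ are *$Y$-lineages*, and the others are *free*. We use the following standard property repeatedly.

> **(P)** Conditional on $\mathcal G_Y$, each pair of free lineages in a common population coalesces at rate 1, and each free lineage joins each $Y$-lineage in its population at rate 1.

To see this, order the taxa with $Y$ first and give each pair of taxa an independent Poisson clock. Merge two lineages in a common population when the clock of their least elements rings. Then $\mathcal G_Y$ depends only on the clocks within $Y$. This is a form of the lookdown construction [7].

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. A random variable is *symmetric* if it has the same distribution as its negative.

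## 3. Counting lineages

The number of clades formed along a lineage depends on how many other lineages are present. This section gives the two estimates we need. Fix $\sigma\in\mathcal R(n,f,h)$ and the path of populations ancestral to some taxon. Let $k(t)$ be the number of lineages on this path at time $t$, and put
$$\mu(t)=\mathbb E\,k(t),\qquad \nu(t)=\mathbb E\,[k(t)(k(t)-1)].$$

**Lemma 1.**

(a) $\nu\le\mu^2$, and $\mu(t)\le 2+4/f$ for $t\le0$.

(b) For $t>0$, we have $1/(\eta+t)\le\mu(t)\le1+2/t$ and $\nu(t)\lesssim t^{-2}e^{-t/2}$. The upper bounds also hold for a single population started at time $0$ with any number of lineages.

(c) If $k_Y(t)$ is the total number of $Y$-lineages at a time $t\le 0$, then $\mathbb E\,k_Y(t)^{-j}\lesssim(h+1/|Y|)^j$ for $j=1,2,3$.

*Proof.* Within a population, $\mu'=-\nu/2$ and $\nu'=-\mathbb E[k(k-1)^2]$. By Cauchy–Schwarz, $\nu'\le-\nu^2/\mu$, so $\nu/\mu^2$ is non-increasing. The inequality $\nu\le\mu^2$ holds for any fixed number of lineages, and is preserved when independent counts are added at a node. Thus it holds everywhere.

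Jensen's inequality gives $(\mu-1)'\le-(\mu-1)^2/2$. Hence $\mu\le1+2/t$ after time $t$ in one population. Applying this to the two edges below a node completes (a). Since $\nu\le\mu^2$ and $\nu'\le-\nu$, the upper bounds in (b) follow.

If a set is partitioned into $k$ blocks of relative sizes $p_i$, then $k^{-j}\le\sum_i p_i^{j+1}$. This sum is the probability that $j+1$ independent uniform draws lie in one block. Two draws from $\mathcal X$ share a lineage at time $t>0$ with probability at most $1/n+h+t$. Jensen's inequality then gives the lower bound in (b).

For (c), the probability that $j+1$ draws from $Y$ take exactly $i$ distinct values is $\lesssim|Y|^{i-j-1}$. The probability that $i\le 4$ given taxa share a lineage by time $0$ is $\lesssim h^{i-1}$. Summing over $i$ proves the claim. ∎

**Lemma 2.** Let $Y\subseteq\mathcal X$. Suppose $\mathcal G_Y$ determines a time interval $J$, and a $Y$-lineage that lies on the fixed path during $J$. Follow this lineage through its coalescences, and let $U$ be the number of free lineages that join it during $J$. With $M=\int_J\sqrt{\nu}\,dt$,
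$$\int_J(\mu-|Y|)\,dt\le\mathbb E[U\mid\mathcal G_Y]\le M,\qquad \mathbb E[U^2\mid\mathcal G_Y]\le2M+2M^2 .$$

*Proof.* Condition on $\mathcal G_Y$. Consider a population with $q$ taxa of $Y$ below it. It contains $j$ $Y$-lineages, where $\min(1,q)\le j\le q$. By (P), its number $w$ of free lineages decreases by one at rate $\binom w2+jw$.

We couple these counts with an unconditioned copy $k$ of the lineage counts so that, in every population,
$$w+\min(1,q)\le k\le w+q .$$
The inequalities hold at leaves and are preserved at nodes. If the left one is an equality, then $w$ jumps at least as fast as $k$. If the right one is an equality, then $k$ jumps at least as fast as $w$. Making the faster process jump whenever the slower one does therefore preserves both.

On the fixed path during $J$ we have $q\ge1$. Thus the conditional mean of $w(t)$ is at least $\mu(t)-|Y|$, and its conditional $L^2$ norm is at most $\|k(t)-1\|_2\le\sqrt{\nu(t)}$. The events counted by $U$ have intensity $w$. So, conditionally, $U-\int_Jw$ has mean $0$ and second moment $\mathbb E\int_Jw\le M$. Minkowski's inequality gives $\|\int_Jw\|_2\le M$, and the claims follow. ∎

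## 4. Clade invariants with small variance

**Definition.** Let $a\ne b$ be taxa, and let $S,Z\subseteq\mathcal X\smallsetminus\{a,b\}$ be disjoint, with $S\neq\emptyset$. For $y\in\{a,b\}$, let $N(y)$ be the number of clades on a gene tree that contain $y$, meet $S$, and are disjoint from $Z$. Set
$$\Delta=\Delta(a,b,S,Z)=N(a)-N(b).$$

The average of $\Delta$ over a sample is a linear function of the clade frequencies. If some species clade contains $a$ and $b$ and is disjoint from $S\cup Z$, then $\mathbb E\Delta$ is a sum of the invariants in [1, Theorem 6], and so vanishes. The exchangeability argument of that paper gives slightly more.

Throughout, $v=\operatorname{MRCA}(a,b)$ on $\sigma$, and $\alpha,\beta$ are the lineages containing $a,b$ at time $t_v$.

**Lemma 3.** Condition on the process up to time $t_v$. If $\alpha\cup\beta$ is disjoint from $S\cup Z$, then $\Delta$ is conditionally symmetric. In particular, $\Delta$ is symmetric if no taxon of $S\cup Z$ descends from $v$.

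*Proof.* No clade contained in $\alpha$ or $\beta$ is counted. If $\alpha=\beta$, then $\Delta=0$. Otherwise, interchanging the subtrees on $\alpha$ and $\beta$ preserves the conditional distribution of the gene tree and exchanges $N(a)$ with $N(b)$. ∎

When $S=\{c\}$ and $Z=\emptyset$, the statistic $\Delta$ is half a difference of STAR distances. The purpose of $Z$ is to reduce its variance.

**Example.** Suppose $((a,b){:}f,c)$ is a clade on $\sigma$. Take $S=\{c\}$ and $Z=\mathcal X\smallsetminus\{a,b,c\}$. Then $\Delta$ is the indicator of the clade $\{a,b\}$ minus that of $\{a,c\}$, and has mean $1-e^{-f}$. The indicator of the rooted triple $ab|c$ minus that of $ac|b$ has the same mean.

As all edge lengths tend to $0$, the variance of the triple statistic tends to $2/3$. A coalescent tree on $n$ lineages has $n/3$ cherries on average [17], so the variance of $\Delta$ tends to $4/(3(n-1))$. With 50 taxa, it is about 25 times smaller.

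In general we do not know where the taxa of $Z$ lie. They may be more closely related to $c$ than $a$ is, or lie between $a$ and $b$. We must show that they do not destroy the signal.

**Definition.** The tuple $(a,b,S,Z)$ is a *witness* if there is a node $u$ strictly below $v$ such that

- one child of $u$ is ancestral (or equal) to $a$, but to no taxon of $Z$, and
- the other child of $u$ is ancestral (or equal) to every taxon of $S$.

**Proposition 4.** There is an absolute constant $\theta\in(0,1/8]$ with the following property. If $\sigma\in\mathcal R(n,f,h)$ and $(a,b,\{c\},Z)$ is a witness with $1\le z=|Z|\le\theta/\eta$, then
$$\mathbb E\Delta>0\qquad\text{and}\qquad\frac{\mathbb E\Delta^2}{(\mathbb E\Delta)^2}\lesssim\frac1{zf^2}.$$

*Proof.* We choose $\theta$ at the end; the implied constants before then do not depend on it. Note that $zh\le\theta\le 1/8$. Use the path ancestral to $c$, and put
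$$Y=Z\cup\{a,b,c\},\qquad t_1=\frac1{8z},\qquad\Lambda(t)=\int_t^{t_1}\mu .$$
The function $\Lambda$ is decreasing, and Lemma 1(b) gives
$$\Lambda(0)\ge\log\big(1+1/(8\theta)\big).\tag{2}$$

For $y\in\{a,b\}$, let $J_y$ be the interval of times at which $y$ and $c$ share a lineage disjoint from $Z$. It is determined by $\mathcal G_{Z\cup\{y,c\}}$. We have $J_a\subseteq[t_u,\infty)$ and $J_b\subseteq[t_v,\infty)$, and $\mathbb P(t\in J_y)\le h+\max(t,0)$.

*Step 1: the intervals are rare and short.* We claim that
$$\mathbb P(J_y\ne\emptyset)\lesssim z^{-1},\qquad\mathbb P(t\in J_y)\lesssim z^{-3}t^{-2}\quad(t>0).\tag{3}$$
Work in $\mathcal G_{Z\cup\{y,c\}}$, and let $j=k_Z(0)$. Given $\mathcal G_Z$, the interval $J_y$ begins before time $0$ with probability at most $h$. For it to begin later, $y$ and $c$ must be two of $j+2$ exchangeable lineages at time $0$, and must form a cherry among them. This has conditional probability at most $1/(j+1)$. Lemma 1(c) gives the first bound.

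For the second, consider a single population started with $q\ge 2$ lineages. When $k$ remain, the block sizes, in random order, are uniform over the compositions of $q$ into $k$ parts [9]. The expected number of blocks of size one is therefore $\mathbb E[k(k-1)]/(q-1)$. For $q\ge3$, the expected number of size two is no larger. By exchangeability and Lemma 1(b), a specified singleton is a block at time $t$ with probability $\lesssim q^{-2}t^{-2}$, and a specified pair with probability $\lesssim q^{-3}t^{-2}$. Taking $q=j+1$ or $j+2$, according to whether $J_y$ began before time $0$, gives
$$\mathbb P(t\in J_y)\lesssim t^{-2}\,\mathbb E\big[hj^{-2}+j^{-3}\big]\lesssim z^{-3}t^{-2}.$$

Now let $M_y=\int_{J_y\cap[t_1,\infty)}\sqrt\nu$. Since $\sqrt{\nu(t)}\lesssim1/t$, (3) and Minkowski's inequality yield
$$\mathbb E M_y\lesssim\int_{t_1}^\infty z^{-3}t^{-3}dt\lesssim z^{-1},\qquad\|M_y\|_2\lesssim\int_{t_1}^\infty z^{-3/2}t^{-2}dt\lesssim z^{-1/2}.\tag{4}$$

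*Step 2: the second moment.* The clades counted by $N(y)$ are the successive states of the lineage of $c$ during $J_y$. One is formed when $J_y$ begins, and at most one more when the other of $a,b$ joins. The rest are formed when free lineages join. Thus
$$N(y)\le2\cdot\mathbf 1\{J_y\ne\emptyset\}+U,\tag{5}$$
where $U$ is as in Lemma 2 for $J=J_y$. Also $\int_{J_y}\sqrt\nu\le\Lambda(t_u)\mathbf 1\{J_y\ne\emptyset\}+M_y$. Lemma 2, (3) and (4) give
$$\mathbb E\Delta^2\le \mathbb E N(a)^2+\mathbb E N(b)^2\lesssim\Lambda(t_u)^2/z.\tag{6}$$

*Step 3: the mean.* Let $E$ be the event that $\alpha$ meets $Z\cup\{c\}$, and note that $c\notin\beta$. Suppose $E$ fails. If $\beta$ meets $Z$, then $N(b)=0$ and $\Delta\ge0$. If it does not, Lemma 3 applies. Hence
$$\mathbb E\Delta\ge\mathbb E[\Delta;E]=\mathbb E[N(a);E]-\mathbb E[N(b);E].$$
Write $I=\int_{t_u}^{t_v}\Lambda(t)\,dt$.

The coalescence time $t$ of $a$ and $c$ has density at least $e^{-h}$ on $(t_u,t_v)$. Given $\mathcal G_{\{a,c\}}$, the probability that some taxon of $Z$ joins it by time $t_1$ is at most $2z(h+t_1)\le1/2$. If none does, then $J_a\supseteq[t,t_1]$, and Lemma 2 gives
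$$\mathbb E[N(a)\mid\mathcal G_Y]\ge1+\Lambda(t)-(z+3)(h+t_1)\ge\Lambda(t).$$
Therefore $\mathbb E[N(a);E]\ge\frac12e^{-1/8}I\ge\frac25I$.

By (5) and Lemma 2, $\mathbb E[N(b)\mid\mathcal G_Y]$ is at most
$$V=2\cdot\mathbf 1\{J_b\ne\emptyset\}+\int_{J_b}\sqrt\nu .$$
By Step 1 and Lemma 1,
$$\mathbb EV\le 2\,\mathbb P(J_b\neq\emptyset)+h\Lambda(t_v)+\int_0^{t_1}t\mu(t)\,dt+\mathbb EM_b\le h\Lambda(t_v)+C/z .$$
The variable $V$ is determined by $\mathcal G_{Y\smallsetminus\{a\}}$. Given this genealogy, $a$ cannot join it before $t_u$, and joins it at rate at most $z+1\le2z$ between $t_u$ and $t_v$. Consequently
$$\mathbb E[N(b);E]\le2z(t_v-t_u)\,\mathbb EV\le\Big(2\theta+\frac{2C}{\Lambda(0)}\Big)I .$$

By (2), we can choose $\theta$ so that this is at most $I/15$ and $\Lambda(0)\ge12$. Then
$$\mathbb E\Delta\ge\mathbb E[\Delta;E]\ge I/3.\tag{7}$$
Finally, $t_v-t_u\ge f$, and by Lemma 1(a) the function $\Lambda$ drops by at most $6$ on $[t_u,t_u+f]$. So $I\ge f\Lambda(t_u)/2$. Comparing (6) and (7) completes the proof. ∎

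Near the root there may be too few taxa outside the groups under comparison to form $Z$. There we enlarge $S$ instead.

**Proposition 5.** Let $(a,b,S,\emptyset)$ be a witness on any species tree. Then $\Delta$ is the sum of a symmetric variable and a non-negative one, and $\mathbb E\Delta>0$. If also $\sigma\in\mathcal R(n,f,h)$ and $s=|S|\le1/h$, then
$$\frac{\mathbb E\Delta^2}{(\mathbb E\Delta)^2}\lesssim\frac{\log^2(2s)}{s^2f^2}\lesssim\frac1{sf^2}.$$

*Proof.* The lineage $\beta$ is disjoint from $S$. If $\alpha$ is too, Lemma 3 applies. Let $E$ be the event that $\alpha$ meets $S$, and let $L(y)$ count the clades containing $y$ that are formed after $t_v$. On $E$,
$$\Delta=L(a)-L(b)+W,$$
where $W$ counts the clades of the following two kinds:

- those formed by time $t_v$ that contain $a$ and meet $S$;
- those formed after $t_v$ that contain $b$ and are disjoint from $S$.

Given the process up to $t_v$, the difference $L(a)-L(b)$ is symmetric by exchangeability. Since $W\ge1$ on $E$ and $\mathbb P(E)>0$, the first claims follow, with $\mathbb E\Delta=\mathbb E[W;E]$.

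For the last claim, use the path ancestral to $a$, and put $\Lambda(t)=1+\int_t^{1/s}\mu$. Given $\mathcal G_S$, the time $t$ at which $a$ joins it has density at least $k_S(t)e^{-sh}\ge k_S(t)/e$ on $(t_u,t_v)$. By Lemma 1(c) and Jensen's inequality, $\mathbb Ek_S(t)\gtrsim s$. Given $\mathcal G_{S\cup\{a\}}$, the taxon $b$ stays apart from it until time $1/s$ with probability at least $e^{-(s+1)(h+1/s)}\ge e^{-4}$.

When these events occur, $W$ exceeds the number of free lineages that join $a$ during $[t,t_v]$ or join $b$ during $[t_v,1/s]$, where $Y=S\cup\{a,b\}$. By Lemma 2,
$$\mathbb E[W\mid\mathcal G_Y]\ge\max\{1,\Lambda(t)-6\}\ge\Lambda(t)/7 .$$
Since $\Lambda\ge1$ and it drops by at most $6$ on $[t_u,t_u+f]$, we obtain
$$\mathbb E\Delta\gtrsim s\int_{t_u}^{t_v}\Lambda\gtrsim sf\Lambda(t_u).\tag{8}$$

On the other hand, $|\Delta|\le L^*$, where $L^*$ is the number of clades containing $a$ formed after $t_u$, plus $L(b)$. By Lemma 1(b), $\int_{1/s}^\infty\sqrt\nu\lesssim\log(2s)$. Lemma 2, with $Y=\{a\}$ and with $Y=\{b\}$, gives
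$$\|L^*\|_2\lesssim\Lambda(t_u)\log(2s).\tag{9}$$
Comparing (8) and (9) proves the claim. ∎

## 5. Reconstructing the species tree

Fix an ordering of $\mathcal X$ and an error probability $\delta\in(0,1)$. Divide the gene trees into
$$r=\lceil13\log(8n^4/\delta)\rceil$$
batches of size $\lfloor m/r\rfloor$, and retain only the clade frequencies of each batch. Say that the test $(a,b,S,Z)$ *fires* if the sum of $\Delta(a,b,S,Z)$ is positive in at least 70% of the batches.

The method maintains a partition of $\mathcal X$ into *clusters*, each carrying a rooted tree. Initially the clusters are singletons. For clusters $A$ and $B$, let $a$ and $b$ denote their first elements.

**Stage 1.** Consider a pair of clusters with $|A|+|B|\le3n/4$. For each $c\notin A\cup B$ and each $z\in\{0,1,2,4,8,\dots\}$ with $z\le n/8$, let $Z$ consist of the first $z$ taxa outside $A\cup B\cup\{c\}$. Reject the pair if any test $(a,b,\{c\},Z)$ or $(b,a,\{c\},Z)$ fires. As long as some such pair is not rejected, merge one, joining the two trees at a new root.

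**Stage 2.** Let $A_0$ be a largest remaining cluster. For two other clusters $A$ and $B$, put $A$ before $B$ if $(a,b,S,\emptyset)$ fires for some $S$ consisting of the first $2^i$ elements of $A_0$. If this defines a total order, join the clusters to $A_0$ one at a time in that order. Otherwise return an arbitrary tree.

The sample contains fewer than $2mn$ distinct clades, and polynomially many tests are made. The method therefore runs in polynomial time.

**Theorem 6.** There is an absolute constant $C$ such that, for every $\sigma=(\psi,\lambda)\in\mathcal R(n,f,h)$, this method returns $\psi$ with probability at least $1-\delta$ whenever
$$m\ge C\Big(h+\frac1n\Big)\frac{\log(n/\delta)}{f^2}.$$

*Proof.* Call a test *null* if its batch sum is positive with probability at most $1/2$, and *strong* if that probability is at least $9/10$. A test whose statistic is bounded above by a symmetric variable is null. By Chebyshev's inequality, for $C$ large enough, a test is strong if $\mathbb E\Delta>0$ and $\mathbb E\Delta^2/(\mathbb E\Delta)^2\lesssim\eta/f^2$.

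By Hoeffding's inequality, a null test fires, or a strong test fails to fire, with probability at most $e^{-0.08r}\le\delta/(8n^4)$. At most $8n^4$ tests can arise while all decisions so far are correct, and this set of tests is determined by $\sigma$. We may therefore assume that all its strong tests fire and none of its null tests do.

Suppose that at some point in Stage 1 all clusters are species clades. If $A$ and $B$ are siblings, all their tests are null by Lemma 3, and the pair is not rejected.

If they are not siblings, then one of them, say $A$, has its parent $u$ strictly below $\operatorname{MRCA}(A\cup B)$. Choose $c$ in the sibling clade of $A$. Every tuple $(a,b,\{c\},Z)$ that is tested is a witness, since $Z$ is disjoint from $A$. If $\theta/\eta\ge1$, take $z$ to be the largest power of two not exceeding $\theta/\eta$. Then $z\le n/8$, and the test is strong by Proposition 4. If $\theta/\eta<1$, take $z=0$; the test is strong by Proposition 5 with $s=1$. In either case the pair is rejected.

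Stage 1 thus ends with the maximal species clades of size at most $3n/4$, each with its correct tree. The species clades of size greater than $3n/4$ form a chain. The two children of the smallest one are clusters, and the other clusters attach at distinct nodes further up the chain. These other clusters contain fewer than $n/4$ taxa in total. So $A_0$ is one of the two children, and $|A_0|>3n/8$.

Suppose $A$ attaches to the path from $A_0$ to the root below $B$. Then $(a,b,S,\emptyset)$ is a witness for every non-empty $S\subseteq A_0$. By Proposition 5, every test $(b,a,S,\emptyset)$ is null. Let $|S|$ be the largest power of two not exceeding $\min(|A_0|,1/h)$. Then $|S|\gtrsim1/\eta$, so $(a,b,S,\emptyset)$ is strong. Stage 2 therefore finds the correct order. ∎

**Remark.** If both the number and the size of the batches tend to infinity, the method is consistent on every binary species tree, of any height. This uses only Lemma 3 and the first part of Proposition 5, which rest on exchangeability and not on the coalescence rates.

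Gene trees are often inferred without a root. For a radiation that is large and rapid enough, this costs at most a constant factor.

**Theorem 7.** There are absolute constants $\eta_0>0$ and $C$ such that the following holds when $h+1/n\le\eta_0$. A polynomial-time method, given $h$ and the split frequencies of each batch of *unrooted* gene trees, returns the *rooted* topology of every $\sigma\in\mathcal R(n,f,h)$ with probability at least $1-\delta$, provided $m\ge C(h+1/n)f^{-2}\log(n/\delta)$.

The proof modifies Propositions 4 and 5, and is given in Appendix A.

## 6. No method based on topologies needs fewer genes

A binary tree whose internal edges have length at least $f$ has height at least $f(\log_2n-1)$. The hypothesis on $h$ below is therefore, up to a small factor, the condition that $\mathcal R(n,f,h)$ be non-empty.

**Theorem 8.** There is an absolute constant $c_0>0$ with the following property. Suppose $2f\log_2n\le h\le1$ and
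$$m\le c_0\Big(h+\frac1n\Big)\frac{\log n}{f^2}.$$
Then for every estimator based on $m$ rooted gene tree topologies, there is a $\sigma\in\mathcal R(n,f,h)$ whose unrooted topology it fails to recover with probability at least $1/4$.

*Proof.* Form $q=\lfloor n/3\rfloor$ disjoint subtrees $((a_i,b_i){:}f,c_i)$. Together with the remaining taxa, these make at most $n/2$ units. Place the units at the tips of a binary tree of depth at most $\log_2n$. Give length $h/2$ to the edge above each three-taxon subtree, and length $f$ to all other internal edges. The resulting tree $\sigma_0$ has height at most $f\log_2n+h/2\le h$.

For $1\le i\le q$, obtain $\sigma_i$ by exchanging $b_i$ and $c_i$. These trees lie in $\mathcal R(n,f,h)$ and have distinct unrooted topologies. Let $P_i$ be the gene tree distribution on $\sigma_i$. We will show that
$$\mathrm{KL}(P_i\,\|\,P_0)\lesssim f^2/\eta.\tag{10}$$
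By Fano's inequality, the average error probability over $\sigma_1,\dots,\sigma_q$ is at least
$$1-\frac{m\max_i\mathrm{KL}(P_i\|P_0)+\log2}{\log q}.$$
Since $q\ge\max(4,\sqrt n)$, the theorem follows from (10).

Fix $i$ and drop it from the taxon names. Let $e$ be the edge of length $h/2$ above $\{a,b,c\}$. Let $Q$ be the gene tree distribution when $a,b,c$ enter $e$ separately. Let $Q_{ab}$ and $Q_{ac}$ be the distributions when the indicated pair enters $e$ as one lineage. With $\varepsilon=1-e^{-f}$,
$$P_0=(1-\varepsilon)Q+\varepsilon Q_{ab},\qquad P_i=(1-\varepsilon)Q+\varepsilon Q_{ac}.\tag{11}$$
The supports of $Q_{ab}$ and $Q_{ac}$ are disjoint. Bounding KL by the $\chi^2$ divergence and using symmetry,
$$\mathrm{KL}(P_i\|P_0)\le\frac{2\varepsilon^2}{1-\varepsilon}\sum_T\frac{Q_{ab}(T)^2}{Q(T)} .$$
It suffices to show that the sum is $\lesssim\min(1/h,n)$.

Under $Q_{ab}$, two forests are possible at the top of $e$. The forest with trees $(a,b)$ and $c$ has probability at most $1$, and the single tree $((a,b),c)$ has probability at most $h/2$. Under $Q$, their probabilities are at least $(h/2)e^{-3h/2}$ and $(h^2/8)e^{-3h/2}$. Given the forest, the rest of the process is the same in both cases. Hence
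$$Q\ge(h/18)\,Q_{ab},\tag{12}$$
and the sum is at most $18/h$.

Now suppose $h\le1/n$. Write $Q_{ab}=Q'+Q''$, where $Q'$ is the contribution of histories in which the lineage $\{a,b\}$ reaches the root without further coalescence. The total mass of $Q''$ is at most $nh$. So (12) gives $\sum_T Q''(T)^2/Q(T)\le18n$.

To treat $Q'$, condition on the genealogy of the other $n-2$ taxa up to time $0$. Under $Q_{ab}$, the lineage $\{a,b\}$ avoids it with probability $\exp(-\Gamma)$, for some $\Gamma\le(n-2)h$. Under $Q$, the lineages $a$ and $b$ avoid it and each other with probability at least $\exp(-2\Gamma-h)\ge\exp(-\Gamma-1)$. By the Cauchy–Schwarz inequality, summing over the possible forests at time $0$,
$$\sum_T\frac{Q'(T)^2}{Q(T)}\lesssim\max_{k<n}\ \mathbb E\,\frac{\pi_k(T)}{\pi_{k+1}(T^+)} .$$
Here $\pi_k$ is the distribution of the coalescent topology on $k$ labelled lineages, $T$ has distribution $\pi_k$, and $T^+$ results from replacing a specified leaf by a cherry.

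We have $\pi_k(T)=2^{k-1}/\big(k!\prod_w(n_w-1)\big)$, where $n_w$ is the number of leaves below the internal node $w$ [17]. The expectation is therefore $(k+1)\gamma_k/2$, where $\gamma_k$ is the mean of $\prod n_w/(n_w-1)$, taken over the ancestors of the specified leaf. The side of the root containing this leaf has size $j$ with probability $2j/(k(k-1))$, and then has distribution $\pi_j$. Thus $\gamma_1=1$ and
$$(k-1)^2\gamma_k=2\sum_{j<k}j\gamma_j .$$
Subtracting consecutive equations gives $\gamma_{k+1}=(1+k^{-2})\gamma_k$, so $\gamma_k$ is bounded. Hence $\sum_T Q'(T)^2/Q(T)\lesssim n$, which proves (10). ∎

Theorems 6 and 8 together give the main result.

**Corollary 9.** Suppose $2f\log_2n\le h\le1$. The least number of gene tree topologies from which some method recovers the topology of every tree in $\mathcal R(n,f,h)$, with probability at least $9/10$, lies within absolute constant factors of
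$$(h+1/n)\,f^{-2}\log n .$$
Clade frequencies attain this rate in polynomial time.

## 7. Summaries that marginalize need more genes

By the *$\ell$-taxon table* of a sample we mean the number of gene trees displaying each rooted tree on each set of $\ell$ taxa. It determines the corresponding unrooted counts. Our first bound applies to every method that uses only such tables, and does not depend on $n$.

**Theorem 10.** Fix $3\le\ell\le n$, a number of batches $r$, and a species tree having the clade $((a,b){:}1,c)$. Let $\sigma_f$ result from multiplying all its edge lengths by $f$, and let $\sigma_f'$ result from then exchanging $b$ and $c$. Suppose $f\to0$ and $mf^2\to\kappa\in(0,\infty)$. Then the total variation distance between the joint distributions of the $\ell$-taxon tables of the $r$ batches, under $\sigma_f$ and under $\sigma'_f$, has limit superior at most $\sqrt{\kappa(\ell+2)^3/3}$.

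*Proof.* Both gene tree distributions converge to $\pi=\pi_n$, which has full support. As in (11), their difference is $f(\pi_{ab}-\pi_{ac})+o(f)$, where $\pi_{ab}$ is the distribution in a single population started with $a,b$ already joined.

We first find a function $g_{ab}$ on gene trees such that the signed measure $g_{ab}\pi$ has the same $\ell$-taxon marginals as $\pi_{ab}$, and
$$\mathbb E_\pi\,g_{ab}^2\le(\ell+2)^3/3.\tag{13}$$
In a single population, let $\tau$ be the coalescence time of $a$ and $b$. Let $F$ be an event concerning the topology on a set $Y$ of $\ell$ taxa. Before $\tau$, the forest on $Y\cup\{a,b\}$ has between $2$ and $\ell+2$ trees, and a forest with $j$ trees changes at rate $\binom j2$. Thus $\mathbb P(F,\tau\in dt)=G_F(t)\,dt$, where $G_F$ is a linear combination of the functions $\exp(-\binom j2t)$ for $2\le j\le\ell+2$. Moreover $G_F(0)=\pi_{ab}(F)$.

Put $x=e^{-t}$ and $\rho_j=\binom j2-1$. The span of the functions $x^{\rho_j}$ has an orthogonal basis in $L^2[0,1]$ consisting of the Müntz–Legendre polynomials $L_j$. These satisfy $L_j(1)=1$ and $\|L_j\|^2=1/(2\rho_j+1)$ [4]. Therefore $\varphi=\sum_j(2\rho_j+1)L_j$ satisfies $\int_0^1\varphi p=p(1)$ for all $p$ in the span. It follows that
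$$\mathbb E[\varphi(e^{-\tau});F]=G_F(0),\qquad\mathbb E\,\varphi(e^{-\tau})^2=\sum_{j=2}^{\ell+2}(j^2-j-1)\le\frac{(\ell+2)^3}3 .$$
So $g_{ab}(T)=\mathbb E[\varphi(e^{-\tau})\mid T]$ has the required properties.

With $g=g_{ab}-g_{ac}$, we can now write $\pi_{ab}-\pi_{ac}=g\pi+w$, where all $\ell$-taxon marginals of $w$ vanish. Vectors with vanishing marginals form a rational subspace. Choose an integer vector $w_f$ in this subspace within bounded distance of $(m/r)fw$.

Under $\sigma'_f$, add $w_f$ to each batch's vector of gene tree counts. This changes neither the $\ell$-taxon table nor the total count. The mean count vectors under the two species trees now differ by $(m/r)fg\pi+o(\sqrt m)$.

The multinomial local limit theorem holds uniformly for distributions near $\pi$. It shows that the total variation distance between the two collections of count vectors converges to that between two Gaussians with equal covariance, whose means are at Mahalanobis distance $d=(\kappa\,\mathbb E_\pi g^2)^{1/2}$. This limit is at most $d/2$. The tables are functions of the count vectors, so (13) completes the proof. ∎

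Thus, for fixed $n$ and $f\to0$, every method based on $\ell$-taxon tables needs order $\ell^{-3}f^{-2}$ genes or more. By Theorem 6, clade frequencies need only $O(n^{-1}f^{-2}\log n)$.

For ASTRAL no limit is needed. Its exact version returns an unrooted tree sharing the greatest total number of quartets with the gene trees. The next argument adapts the Berry–Esseen approach of [15] to trees with no long internal edges.

**Proposition 11.** Suppose $\sigma$ has height at most $1/100$ and has the clade $((a,b){:}f,c)$. The probability that its unrooted topology maximizes the quartet score of $m$ gene trees is at most $\frac12+2f\sqrt m+3/\sqrt m$.

*Proof.* For $x\notin\{a,b,c\}$, let $D_x$ be the indicator of the quartet $ab|cx$ minus that of $ac|bx$. Let $D$ be the average of the $D_x$. Exchanging $b$ and $c$ on the species tree changes only these quartets. So the true topology can be optimal only if the sum of $D$ over the sample is non-negative.

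We have $|D|\le1$ and $\mathbb ED=1-e^{-f}\le f$. For $x\ne y$, the lineages of $a,b,c,x,y$ reach the root separately with probability at least $9/10$. Their unrooted topology is then uniform on 15 trees, and $D_xD_y$ has conditional mean $\frac23(\frac35-\frac15)=\frac4{15}$. Hence $\mathbb ED_xD_y\ge0.14$, and the same bound holds for $x=y$. So $\operatorname{Var}D\ge1/9$. The Berry–Esseen theorem, with constant $1/2$, bounds the probability by $\Phi(3f\sqrt m)+3/\sqrt m$, where $\Phi$ is the standard normal distribution function. ∎

**Example.** Let $n=3\cdot2^j$, and place a three-taxon tree at each tip of a complete binary tree. Give every internal edge length $f$, where $1/n\le f\le1/(100\log_2n)$. The height is at most $f\log_2n$, so clade frequencies recover the whole tree with probability at least $9/10$ from $O(f^{-1}\log^2n)$ genes. Even with exact coalescence times, order $f^{-1}$ genes would be necessary. In contrast, exact ASTRAL succeeds with probability less than $2/3$ for all $10^3\le m\le10^{-3}f^{-2}$.

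## 8. Discussion

We have determined, up to constant factors, how many gene tree topologies are needed to resolve a rapid radiation, and shown that clade frequencies suffice to attain this number. The factor $h+1/n$ can be read as the precision with which a topology dates a coalescence. With $n$ lineages in one population, a given lineage coalesces within time of order $1/n$, but only about $1/h$ lineages can be relied on to survive the radiation. In particular, adding taxa from within a radiation can reduce the number of genes required, provided it does not create shorter edges or increase the height.

We have not optimized the constants, and $\theta$ in particular is very small. The example in Section 4 shows a substantial gain for a single comparison at moderate $n$, but performance on whole trees should be assessed by simulation. We have also assumed that gene trees are known without error. Since the method relies on small clades, errors in those clades are the ones that would matter.

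Two theoretical questions remain. Our bounds are worst-case over $\mathcal R(n,f,h)$, and a particular tree may need fewer genes; it would be useful to know the requirement for each tree. We also treat a single radiation, with one lineage sampled from each descendant group. For a large tree containing several radiations, one would like to replace $h+1/n$ by a quantity depending only on the neighborhood of each short edge.

## Appendix A. Unrooted gene trees

This appendix proves Theorem 7. A *side* is either block of a split of the unrooted gene tree, including the trivial splits. Every side is a clade, or the complement of a clade, of the unobserved rooted tree. For $Z\ne\emptyset$, define $\Delta^{\mathrm u}(a,b,S,Z)$ as we defined $\Delta$, but counting sides in place of clades. Its sample average is a linear function of the split frequencies.

Lemma 3 holds for $\Delta^{\mathrm u}$. Indeed, a side that divides $\alpha$ or $\beta$ is either a subset of that lineage or the complement of such a subset. Under the hypothesis of the lemma, it misses $S$ in the first case and contains $Z$ in the second. So it is not counted, and the same interchange applies.

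**Lemma 12.** Under the hypotheses of Proposition 4, suppose $z$ exceeds a suitable absolute constant. Then $\Delta^{\mathrm u}\ge\Delta^-$ for a random variable with $\mathbb E\Delta^->0$ and $\mathbb E(\Delta^-)^2\lesssim(\mathbb E\Delta^-)^2/(zf^2)$.

*Proof.* We keep the notation from the proof of Proposition 4. The terms of $\Delta^{\mathrm u}$ that are absent from $\Delta$ come from complements of clades $K$ with $Z\subseteq K$ and $c\notin K$. Such a term equals $\mathbf 1\{b\in K\}-\mathbf 1\{a\in K\}$. Obtain $\Delta^-$ by deleting those terms for which $K$ contains $b$ and is formed before $t_v$. The deleted terms are positive.

Let $J$ be the interval of times after $t_u$ at which all of $Z$ lies in one lineage that shares a population with $c$ but does not contain it. Every remaining non-zero extra term comes from a clade formed on this lineage during $J$.

If $J\neq\emptyset$, then $Z$ is a clade of $\mathcal G_{Z\cup\{c\}}$. Given $k_Z(0)=j$, this has probability at most $2/(j(j+1))$, the probability that a specified one of $j+1$ lineages is sister to all the rest. Hence $\mathbb P(J\ne\emptyset)\lesssim z^{-2}$ by Lemma 1(c).

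At most three of the clades formed on this lineage during $J$ arise from coalescences of two $Y$-lineages. Also $\int_{t_1}^\infty\sqrt\nu\lesssim\log(2z)$. So, by Lemma 2, for $t\in[t_u,t_v]$ the number formed from time $t$ onward has conditional $L^2$ norm, given $\mathcal G_Y$, that is
$$\lesssim\mathbf 1\{J\ne\emptyset\}\,\Lambda(t)\log(2z).\tag{14}$$
Taking $t=t_u$ shows that $\mathbb E(\Delta^-)^2\lesssim\Lambda(t_u)^2/z$, as in (6).

For the mean, suppose first that $E$ fails. If $\beta$ misses $Z$, then $\Delta^-=\Delta^{\mathrm u}$ is conditionally symmetric. If $\beta$ meets $Z$, there are no negative terms, because a split separating $\{b,c\}$ from $Z\cup\{a\}$ is incompatible with the split defined by $\beta$.

On $E$, let $t$ be the time at which $a$ joins $\mathcal G_{Y\smallsetminus\{a\}}$. Given that genealogy, which determines $J$, this time has density at most $2z$ on $(t_u,t_v)$. Negative extra terms come from clades formed no earlier than $t$. By (14), their expected number on $E$ is $\lesssim z^{-1}\log(2z)\,I$. For large $z$ this is at most $I/6$. Then (7) gives $\mathbb E\Delta^-\ge I/6\gtrsim f\Lambda(t_u)$. ∎

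**Lemma 13.** Let $\sigma\in\mathcal R(n,f,h)$, and let $(a,b,S,\{x\})$ be a witness in which $x$ descends from the same child of $u$ as $S$. If $s=|S|$ exceeds a suitable absolute constant and $s\le1/h$, then $\mathbb E\Delta^{\mathrm u}>0$ and $\mathbb E(\Delta^{\mathrm u})^2\lesssim(\mathbb E\Delta^{\mathrm u})^2/(sf^2)$.

*Proof.* We keep the notation from the proof of Proposition 5. A non-zero term of $\Delta^{\mathrm u}$ comes from a split whose defining clade contains $a$ or $b$ and meets $S\cup\{x\}$. Thus $|\Delta^{\mathrm u}|\le L^*$, and (9) bounds the second moment.

For the mean, condition on the process up to $t_v$. The lineage $\beta$ misses $S\cup\{x\}$. If $\alpha$ does too, then $\Delta^{\mathrm u}$ is conditionally symmetric.

Suppose next that $\alpha$ meets $S$ and $x\notin\alpha$. Sum $\mathbf 1\{a\in K\}-\mathbf 1\{b\in K\}$ over all sides $K$ that miss $x$ and divide neither $\alpha$ nor $\beta$. This sum is conditionally symmetric. The statistic $\Delta^{\mathrm u}$ exceeds it by the number of sides of the following two kinds:

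- proper subsets of $\alpha$ that contain $a$ and meet $S$;
- sides that contain $\beta$ and miss $S\cup\{x\}$, including $\beta$ itself.

To the events used in deriving (8), add the event that $x$ stays apart from $\mathcal G_{S\cup\{a,b\}}$ until time $1/s$. This has conditional probability at least $e^{-6}$. When all these events occur, we are in the present case, and the number of sides of the two kinds exceeds the number of free lineages joining $a$ during $[t,t_v]$ or $b$ during $[t_v,1/s]$. Lemma 2, now with $Y=S\cup\{a,b,x\}$, shows that this case contributes $\gtrsim s\int_{t_u}^{t_v}\Lambda$ to the mean.

Finally suppose $x\in\alpha$. The coalescence time $t$ of $a$ and $x$ has density at most $1$ on $(t_u,t_v)$. A negative term comes either from a clade containing $b$ formed after $t_v$, or from the complement of a clade containing both $a$ and $x$. By Lemma 2 with $Y=\{a,b,x\}$, the conditional expected number of such terms is $\lesssim\Lambda(t)\log(2s)$. This case lowers the mean by $\lesssim\log(2s)\int_{t_u}^{t_v}\Lambda$.

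For large $s$ the loss is at most half the gain. So (8) holds for $\Delta^{\mathrm u}$, and the lemma follows. ∎

*Proof of Theorem 7.* Put $z=s=\lfloor\theta/\eta\rfloor$, and choose $\eta_0$ so that this integer is large enough for Lemmas 12 and 13. Run the method of Section 5 with $\Delta^{\mathrm u}$ in place of $\Delta$. In Stage 1, use only this value of $z$. In Stage 2, use only the tests $(a,b,S,\{x\})$, where $S$ consists of the first $s$ elements of $A_0$ and $x$ is the next one. When Stage 1 is correct these exist, since $s+1\le n/8+1<3n/8$.

In Stage 1, the tests of a sibling pair are null, and every other pair has a strong test by Lemma 12. In Stage 2, the test in the correct direction is strong by Lemma 13, so the reverse test is null. The proof of Theorem 6 now applies unchanged. ∎
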